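# Critical covariate moments for maximum likelihood in adjacent-category autoregressions with independent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator in the adjacent-category autoregression of Osse, Debaly, Marchand and Montoro Girona is asymptotically Gaussian when the covariates have a finite variance. We study how far this condition can be weakened for independent, symmetric, unimodal covariates with nonzero slopes and some finite moment. The answer depends on the power sums $\beta_1^l+\cdots+\beta_k^l$ of the feedback coefficients. For almost every feedback vector, the usual Gaussian limit holds if and only if, for each covariate, the smaller of two independent absolute values has a finite mean. The critical moment order is then $1/2$, so Cauchy covariates are allowed. If at some lag the power sums attain their maximum or minimum twice, a finite variance is necessary. For every other feedback vector an order below 2 suffices, and we compute the critical order whenever it exceeds 1. With four response levels, every number in $[1,2]$ occurs as a critical order.

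## 1 Introduction

Ordinal time series in ecology and economics are often explained by covariates with occasional extreme values. In a logistic model, an extreme value usually makes one category almost certain, and the observation then carries almost no information. In a static binary regression on one covariate with a nonzero slope, for instance, the Fisher information is finite for every covariate distribution. This suggests that moment conditions on the covariates could be largely unnecessary.

Likelihood theory for logistic regression is classical (Gouriéroux and Monfort, 1981). It was extended to categorical time series by Fokianos and Kedem (2003), and to models with latent feedback by Moysiadis and Fokianos (2014) and Debaly and Truquet (2023). Stationarity of such models needs only a logarithmic moment of the covariates (Doukhan et al., 2023). Osse et al. (2023) introduced the adjacent-category autoregression (ACAR), in which the categories share their slopes but have separate feedback coefficients. Their Proposition 2 gives asymptotic normality under a second moment. We know of no weaker condition for this model, and of no necessary one.

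Two earlier ideas are related to our approach. Park and Phillips (2000) showed, for binary choice with integrated regressors, that information comes from the times when the linear index is near zero, and that convergence rates then depend on the direction. Davis et al. (1992) showed that heavy-tailed regressors can accelerate estimation in linear autoregressions.

We find that the combination of common slopes and separate feedback coefficients determines the moments needed. For almost all coefficients, an extreme value is highly informative only when a second one cancels it, and this gives the order $1/2$ (Proposition 1). On parts of the Fermat hypersurfaces $\beta_{i+1}^l+\cdots+\beta_k^l=0$, a single extreme value leaves two categories tied, and the second moment is necessary (Proposition 2). Ties that are only approached as the lag grows give the intermediate orders (Proposition 3). All results assume independent covariates, as specified below. The proofs are in the Appendix.

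## 2 Materials and methods

**Notations and conventions.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive constants that may change between lines. We write $a\asymp b$ when $cb\le a\le Cb$. A function of the parameter written without its argument is evaluated at the true value $\theta_0$.

### 2.1 General formulation

The response $Y_t$ takes values in $\{0,\ldots,K\}$, the covariate $X_t$ lies in $\mathbb R^P$ with $P\ge1$, and $\overline Y_t=(\mathbf 1\{Y_t=j\})_{1\le j\le K}$. For $\theta=(\omega,\gamma,\alpha,\beta)$, the ACAR model is

$$
\eta_{j,t}(\theta)=\omega_j+\gamma^\top X_{t-1}+\alpha^\top\overline Y_{t-1}+\beta_j\eta_{j,t-1}(\theta),\qquad 1\le j\le K, \tag{2.1}
$$

$$
\pi_{k,t}(\theta)=\frac{e^{\lambda_{k,t}(\theta)}}{\sum_{i=0}^Ke^{\lambda_{i,t}(\theta)}},\qquad \lambda_{k,t}(\theta)=\sum_{j=1}^k\eta_{j,t}(\theta),\qquad 0\le k\le K. \tag{2.2}
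$$

We use the following assumptions.

- **PAR.** The parameter set $\Theta$ is compact, and $\max_j|\beta_j|<1$ on $\Theta$. The point $\theta_0$ is interior, and all $\beta_{0,j}$ and $\gamma_{0,p}$ are nonzero.
- **COV-1.** The variables $X_{p,t}$, $1\le p\le P$, $t\in\mathbb Z$, are independent and nonconstant, with laws depending only on $p$. For some $s\in(0,1/2)$, $\mathbb E|X_0|^s<\infty$.
- **COV-2.** Each $X_{p,0}$ has an even density $f_p$ that is nonincreasing on $(0,\infty)$.

Let $\mathcal F_t$ be generated by the covariates and responses up to time $t$. We observe the stationary, ergodic, non-anticipative solution. Thus $\mathbb P(Y_t=k\mid\mathcal F_{t-1})=\pi_{k,t}$, and $X_t$ is independent of $(\mathcal F_{t-1},Y_t)$. This solution exists because $\max_j|\beta_{0,j}|<1$ and $\mathbb E\log^+|X_0|<\infty$ (Osse et al., 2023, Proposition 1; Doukhan et al., 2023, Theorem 1).

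### 2.2 Statistical inference

Put $\ell_t(\theta)=-\log\pi_{Y_t,t}(\theta)$ and $L_n=\sum_{t=1}^n\ell_t$. Let $\tilde L_n$ be the same sum with (2.1) started from a fixed value. Let $\hat\theta_n$ minimize $\tilde L_n$ over $\Theta$, and set $\hat u_n=\sqrt n(\hat\theta_n-\theta_0)$.

Let $h_t(\theta)$ be the covariance matrix of $\nabla\lambda_{k,t}(\theta)$ when $k$ is drawn from $\pi_{\cdot,t}(\theta)$, and put $J=\mathbb Eh_0$. We distinguish a normal and a degenerate behavior.

- **(N)** The matrix $J$ is finite and positive definite, and $\hat u_n\Rightarrow\mathcal N(0,J^{-1})$.
- **(D)** There are a vector $v\ne0$ and a subsequence of sample sizes along which $\mathbb P(|\hat u_n|\le M,\ |v^\top\hat u_n|\ge\delta)\to0$ for all $M,\delta>0$.

Property (N) is the conclusion of Osse et al. (2023, Proposition 2), since the score has covariance $J$. Under (D), any limit law of the sequence $\hat u_n$ is carried by a hyperplane, so no nonsingular Gaussian limit is possible. Whenever we prove (N), we also obtain $n^{-1}\nabla^2\tilde L_n(\hat\theta_n)\to J$ in probability, which justifies Wald intervals.

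### 2.3 Critical moments

For $0\le i,k\le K$ and integers $l\ge0$, define

$$
S_k(l;\beta)=\sum_{j=1}^k\beta_j^l,\qquad S_{ik}=S_k-S_i .
$$

In particular, $S_0=0$. A covariate value $x$ at time $t-1-l$ adds $\gamma_pxS_k(l)$ to $\lambda_{k,t}$.

We call $\beta$ **regular** if $\beta_j+\beta_{j'}\ne0$ for all $j,j'$, and $S_{ik}(l)\neq0$ for all $i\ne k$ and all $l$. Lebesgue-almost every $\beta$ is regular, as is every $\beta$ whose entries share a sign.

**Proposition 1.** *Assume PAR, COV-1 and COV-2, and let $\beta_0$ be regular. If*

$$
\mathbb E\min(|X_{p,0}|,|X_{p,1}|)<\infty\qquad\text{for every }p, \tag{2.3}
$$

*then (N) holds. Otherwise (D) holds.*

A minimum is at most the geometric mean, so $\mathbb E|X_0|^{1/2}<\infty$ implies (2.3). The Student law with $1/2$ degree of freedom has all moments of lower order and violates (2.3).

We call $\beta$ **tied** if, for some $l$, the sequence $S_0(l),\ldots,S_K(l)$ attains its maximum or its minimum more than once.

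**Proposition 2.** *Assume PAR, COV-1 and COV-2, and let $\beta_0$ be tied. If $\mathbb E|X_0|^2<\infty$, then (N) holds. Otherwise (D) holds.*

Suppose now that $\beta$ is not tied. Let $\mathcal E_l$ be the set of pairs $(i,k)$ such that $k\ne i$ and $i$ is the maximizer or the minimizer of $S_\cdot(l)$. The *block* of $(i,k)$ is $\{j:\min(i,k)<j\le\max(i,k)\}$, and $\rho_{ik}$ is the largest $|\beta_j|$ on this block. Set

$$
\kappa(\beta)=\limsup_{l\to\infty}\ \max_{(i,k)\in\mathcal E_l}\ 2\left(1-\frac{l\log\rho_{ik}}{\log|S_{ik}(l)|}\right). \tag{2.4}
$$

This number is easy to evaluate. For $l$ of fixed parity, $S_{ik}(l)$ is a fixed integer combination of the $|\beta_j|^l$. It therefore either vanishes identically or is asymptotic to a nonzero multiple of $\sigma^l$, with $0<\sigma\le\rho_{ik}$. For large $l$, the set $\mathcal E_l$ thus depends only on the parity of $l$. Hence $\kappa(\beta)$ is the largest of finitely many numbers $2(1-\log\rho_{ik}/\log\sigma)$, and $0\le\kappa(\beta)<2$.

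**Proposition 3.** *Assume PAR and COV-1, and suppose that $\beta_0$ is not tied.*

1. *If $\mathbb E|X_0|^q<\infty$ for some $q\ge1$ with $q>\kappa(\beta_0)$, then (N) holds.*
2. *Assume also COV-2 and $\kappa(\beta_0)\ge1$. If $\mathbb P(|X_0|>x)\asymp x^{-a}$ as $x\to\infty$, with $0<a<\kappa(\beta_0)$, then (D) holds.*

Under our assumptions, the exponent 2 can therefore be lowered if and only if $\beta_0$ is not tied.

## 3 Application to models with at most four levels

For $K=1$, every nonzero $\beta$ is regular. For $K=2$, the vector $\beta$ is tied if $\beta_1+\beta_2=0$ and regular otherwise. Propositions 1 and 2 thus cover all models with two or three levels.

The defoliation scale of Osse et al. has four levels. For $K=3$, inspection of the pairs $(0,2)$, $(1,3)$ and $(0,3)$ shows that $\beta$ is tied exactly in two cases:

- $\beta_1\beta_3>0$ and $\beta_2\in\{-\beta_1,-\beta_3\}$;
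- $\beta_1\beta_3<0$ and $\beta_1^l+\beta_2^l+\beta_3^l=0$ for some odd $l$.

For the intermediate orders, take $\beta=(\rho,\sigma,-\rho)$ with $0<\sigma\le\rho^2$ and $0<\rho<1$. At even lags the power sums increase strictly. At odd lags they equal $0,\ \rho^l,\ \rho^l+\sigma^l,\ \sigma^l$. This vector is not tied, and

$$
\kappa(\rho,\sigma,-\rho)=2-2\log\rho/\log\sigma ,
$$

which takes every value in $[1,2)$.

The table gives the conclusions for independent Student covariates with $a$ degrees of freedom. The fitted vectors only illustrate the classification, since the climate covariates of Osse et al. do not satisfy our assumptions.

| Feedback vector | Type | Property (N) |
|---|---|---|
| $\pm(0.8,-0.2,0.3)$, their simulations | regular | holds iff $a>1/2$ |
| $(0.839,0.811,0.693)$, Témiscamingue fit | regular | holds iff $a>1/2$ |
| $(0.263,-0.985,-0.009)$, Matawinie fit | regular | holds iff $a>1/2$ |
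| $(1/2,1/16,-1/2)$ | $\kappa=3/2$ | holds for $a>3/2$, fails for $a<3/2$ |
| $(-0.1,-0.2,0.3)$ | tied | holds iff $a>2$ |

## 4 Discussion and perspectives

As a condition for all parameter values, the second moment in Osse et al. (2023) cannot be weakened when $K\ge2$, even for one independent and identically distributed covariate. For almost all feedback vectors, under our assumptions, it can be replaced by a moment of order $1/2$ and by no lower order.

Some questions remain open. Property (D) excludes the usual limit, but it does not identify another normalization or decide whether studentized statistics remain Gaussian. On the null set of vectors that are neither regular nor tied and have $\kappa<1$, we show only that a first moment suffices. The boundary case $a=\kappa(\beta_0)$ and dependent covariates are not treated.

## References

Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.* 12, 788–792.

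Davis, R. A., Knight, K. and Liu, J. (1992). M-estimation for autoregressions with infinite variance. *Stochastic Process. Appl.* 40, 145–180.

Debaly, Z. M. and Truquet, L. (2023). Multivariate time series models for mixed data. *Bernoulli* 29. arXiv:2104.01067.

Doukhan, P., Neumann, M. H. and Truquet, L. (2023). Stationarity and ergodic properties for some observation-driven models in random environments. *Ann. Appl. Probab.* 33. arXiv:2007.07623.

Fokianos, K. and Kedem, B. (2003). Regression theory for categorical time series. *Statist. Sci.* 18, 357–376.

Gouriéroux, C. and Monfort, A. (1981). Asymptotic properties of the maximum likelihood estimator in dichotomous logit models. *J. Econometrics* 17, 83–97.

Moysiadis, T. and Fokianos, K. (2014). On binary and categorical time series models with feedback. *J. Multivariate Anal.* 131, 209–228.

Osse, O. J. F., Debaly, Z. M., Marchand, P. and Montoro Girona, M. (2023). Adjacent-category models for ordinal time series and their application to climate-dependent spruce budworm defoliation dynamics. arXiv:2309.04688.

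Park, J. Y. and Phillips, P. C. B. (2000). Nonstationary binary choice. *Econometrica* 68, 1249–1280.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.* 20, 595–601.

## Appendix

### Derivatives of the latent process

Assumptions PAR and COV-1 hold throughout. We omit the time index when it is zero. Put $G(x)=\sum_p\mathbb P(|X_{p,0}|>x)$, so that $G(x)\le Cx^{-s}$. Under COV-2, put $f=\sum_pf_p$, so that $G'=-2f$ almost everywhere.

Let $D_{ik,t}=\lambda_{k,t}-\lambda_{i,t}$. Iterating (2.1) gives

$$
D_{ik,t}(\theta)=b_{ik,t}(\theta)+\sum_{p=1}^P\sum_{l\ge0}\gamma_pS_{ik}(l;\beta)X_{p,t-1-l}. \tag{A.1}
$$

The term $b_{ik,t}$ collects the intercepts and past responses. It and its first two derivatives are bounded on $\Theta$ by a deterministic constant.

Fix $\varepsilon\in(0,1)$, and put $\tau_{ik}=\rho_{ik}^{1-\varepsilon}$ and $\tau=\max\tau_{ik}$. Let $V\subset\Theta$ be a closed ball centered at $\theta_0$ on which $|\beta_j|\le|\beta_{0,j}|^{1-\varepsilon/2}$ for all $j$. For a large constant $C_0\ge1$ and $i\ne k$,

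$$
\sup_V\big(|\nabla D_{ik,t}|+\|\nabla^2D_{ik,t}\|\big)\le R_{ik,t}:=C_0\max\Big(1,\ \sup_{p,l}\tau_{ik}^l|X_{p,t-1-l}|\Big).
$$

Set $R_{ii,t}=0$ and $R_t=\max_{i,k}R_{ik,t}$. Then $R_t$ has every moment that $X_0$ has. Differentiation gives

$$
\nabla^2\ell_t(\theta)=h_t(\theta)+g_t(\theta),\qquad g_t(\theta)=\sum_k\pi_{k,t}(\theta)\nabla^2D_{Y_tk,t}(\theta).
$$

The initialization error in $\eta_t(\theta)$ and its first two derivatives decays geometrically, uniformly on $\Theta$. By the Borel–Cantelli lemma, the derivatives of $\eta_t(\theta)$ are uniformly at most $e^{o(t)}$. The log-sum-exp function has bounded derivatives of orders one to three. Therefore

$$
\sup_n\sup_\Theta\|\nabla^j(\tilde L_n-L_n)\|<\infty\quad\text{a.s.},\qquad j=0,1,2. \tag{A.2}
$$

**Lemma 1.** *We have $\hat\theta_n\to\theta_0$ a.s., and $\mathbb E[h_0\mathbf 1\{R_0\le B\}]$ is positive definite for large $B$.*

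*Proof.* Suppose that $v=(v_\omega,v_\gamma,v_\alpha,v_\beta)$ satisfies, for every $j$,

$$
v_{\omega,j}+v_\gamma^\top X_0+v_\alpha^\top\overline Y_0+v_{\beta,j}\eta_{j,0}=0\quad\text{a.s.} \tag{A.3}
$$

The entries of $X_0$ are nonconstant, independent of each other and independent of $(Y_0,\eta_0)$, so $v_\gamma=0$. All categories have positive probability given $\eta_0$, so $v_\alpha=0$. Since $\gamma_0\ne0$, the variable $\eta_{j,0}$ is nonconstant, and hence $v=0$.

If $v^\top h_0v=0$ a.s., then $v^\top\nabla\eta_{j,t}=0$ a.s. for all $j,t$, and differentiating (2.1) gives (A.3). The kernels of the truncated expectations thus decrease to $\{0\}$, which proves the second claim.

Similarly, $\eta_0(\theta)=\eta_0(\theta_0)$ a.s. gives (A.3) with $v=\theta-\theta_0$. So $\mathbb E\ell_0(\theta)\in[0,\infty]$ is uniquely minimized at $\theta_0$, where it is at most $\log(K+1)$. We finish as in Wald (1949). By monotone convergence, each $\theta\ne\theta_0$ has a neighborhood on which $\mathbb E\inf\ell_0>\mathbb E\ell_0(\theta_0)$. Compactness, the ergodic theorem and (A.2) give consistency. ∎

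### A condition for (N)

Let $*$ denote the smallest maximizer of $k\mapsto\lambda_{k,t}$. Define

$$
Q_t=\max_k\frac{R_{*k,t}}{1+|D_{*k,t}|},\qquad d_{ik}=\inf_{\theta\in V}|D_{ik}(\theta)|.
$$

**Lemma 2.** *If $\mathbb EQ_0^2<\infty$ and $\mathbb E[R_{ik}e^{-d_{ik}}]<\infty$ for all $i\neq k$, then (N) holds.*

*Proof.* On $V$ we have $\|h_t(\theta)\|\le\sum_ke^{D_{*k,t}(\theta)}R_{*k,t}^2$. If $|\theta-\theta_0|Q_t\le1/2$, then $D_{*k,t}(\theta)\le(1-|D_{*k,t}|)/2$, and so

$$
\|h_t(\theta)\|\le CQ_t^2. \tag{A.4}
$$

In particular $J$ is finite, and it is positive definite by Lemma 1. The scores are stationary ergodic martingale differences with covariance $J$. Hence $n^{-1/2}\nabla\tilde L_n(\theta_0)\Rightarrow\mathcal N(0,J)$, by Billingsley (1961) and (A.2).

If $d_{ik}>0$, then $D_{ik}$ has constant sign on $V$. For either sign, $\pi_i(\theta_0)\pi_k(\theta)\le e^{-d_{ik}}$ on $V$. Thus $\mathbb E\sup_V\|g_0\|<\infty$. Also $\mathbb Eg_0(\theta_0)=0$, because $D_{ik}=-D_{ki}$.

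Apply the uniform ergodic theorem to $g_t$ and to $h_t\mathbf 1\{R_t\le B\}$, and note that the discarded part of $h_t$ is positive semidefinite. By Lemma 1, almost surely for large $n$, the eigenvalues of $\nabla^2\tilde L_n$ exceed $cn$ on a fixed ball around $\theta_0$. Consistency then gives $cn|\hat\theta_n-\theta_0|\le|\nabla\tilde L_n(\theta_0)|$, so $\hat u_n=O_{\mathbb P}(1)$.

Finally, $\max_{t\le n}Q_t=o_{\mathbb P}(\sqrt n)$. With probability tending to one, (A.4) therefore holds for all $t\le n$ and all $|\theta-\theta_0|\le M/\sqrt n$. The discarded part of $n^{-1}\sum_th_t(\theta)$ then has norm at most

$$
Cn^{-1}\sum_{t\le n}Q_t^2\mathbf 1\{R_t>B\},
$$

whose limit tends to zero as $B\to\infty$. Hence $n^{-1}\nabla^2\tilde L_n\to J$ in probability, uniformly on these shrinking balls. A Taylor expansion of the score gives (N). ∎

### A condition for (D)

Put $\bar X_t=\sup_{l\ge0}\tau^l|X_{t-l}|$ and

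$$
T(y)=\sum_{i\ne k}\mathbb E\big[\sqrt{\pi_i\pi_k}\,\mathbf 1\{R_{ik}>y\}\big],\qquad
U(y)=\sum_{i\ne k}\mathbb E\big[\sqrt{\pi_i\pi_k}\,R_{ik}^2\mathbf 1\{R_{ik}\le y\}\big].
$$

Write $\Delta_{ik,t}(u)=D_{ik,t}(\theta_0+u/\sqrt n)-D_{ik,t}$ and $\mathcal U=\{u:|u|\le M,\ |v^\top u|\ge\delta\}$.

**Lemma 3.** *Fix $i\ne k$ and $v\ne0$, and let $n$ run through a subsequence. Let $m=m_n=o(n)$ be positive integers. Let $\varphi_t=\varphi^{(n)}(X_{t-1},\ldots,X_{t-m})\in[0,1]$ satisfy $a_n:=n\,\mathbb E\varphi_0/m\to\infty$. Then (D) holds if there are numbers $y_n$ with the following properties.*

*(a) $nT(y_n)=o(a_n)$ and $U(y_n)=o(a_n^2)$.*

*(b) For all $B,M,\delta>0$ there is $c>0$ such that, for large $n$, on the event $E_t=\{\varphi_t>0,\ \bar X_{t-m-1}\le B\}$,*

$$
\min(\pi_{i,t},\pi_{k,t})\ge c,\qquad R_{ik,t}\le y_n,\qquad \inf_{u\in\mathcal U}\Delta_{ik,t}(u)^2\ge c\varphi_t .
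$$

*Proof.* Fix $t$ and suppress it. Put $x_j=\Delta_{Yj}(u)\mathbf 1\{R_{Yj}\le y_n\}$ and $\bar x=\sum_j\pi_jx_j$. We have

$$
\ell(\theta_0+u/\sqrt n)-\ell(\theta_0)=\log\sum_j\pi_je^{\Delta_{Yj}(u)}.
$$

Discard the terms with $R_{Yj}>y_n$. The remaining sum is at least $\pi_Y$. Using $\log(1+x)\le\sqrt x$, we obtain

$$
\ell(\theta_0+u/\sqrt n)-\ell(\theta_0)\ \ge\ \Gamma+\bar x-\sum_j\sqrt{\pi_j/\pi_Y}\,\mathbf 1\{R_{Yj}>y_n\}, \tag{A.5}
$$

where $\Gamma=\log\sum_j\pi_je^{x_j-\bar x}\ge0$. The last sum in (A.5) does not depend on $u$ and has mean $T(y_n)$.

The linear part of $\bar x$ is $n^{-1/2}u^\top\zeta$, where $\zeta=\sum_j\pi_j\nabla D_{Yj}\mathbf 1\{R_{Yj}\le y_n\}$. By antisymmetry, $\zeta$ is a martingale difference, and $\mathbb E|\zeta|^2\le U(y_n)$. The remainder is at most $M^2n^{-1}\sum_j\pi_jR_{Yj}\mathbf 1\{R_{Yj}\le y_n\}$, whose mean is at most $M^2n^{-1}U(y_n)^{1/2}$. Summing over $t$ and using (a) and (A.2), we get

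$$
\tilde L_n(\theta_0+u/\sqrt n)-\tilde L_n(\theta_0)\ge\sum_{t\le n}\Gamma_t-o_{\mathbb P}(a_n)\qquad\text{uniformly in }|u|\le M. \tag{A.6}
$$

Now $e^\Gamma=1+\sum_j\pi_j\psi(x_j-\bar x)$, where $\psi(x)=e^x-1-x\ge\min(x^2,1)/3$. On $E_t\cap\{Y_t=i\}$ we have $x_k-x_i=\Delta_{ik,t}(u)$. So (b) gives, uniformly on $\mathcal U$,

$$
\Gamma_t\ge cW_t,\qquad W_t=\varphi_t\mathbf 1_{E_t}\mathbf 1\{Y_t=i\}.
$$

Consider the multiples $t\le n$ of $m$. The covariates in $\varphi_t$ are independent of $(\mathcal F_{t-m-1},Y_{t-m})$, so

$$
\mathbb E(W_t\mid\mathcal F_{t-m-1},Y_{t-m})\ge c\,\mathbb E\varphi_0\,\mathbf 1\{\bar X_{t-m-1}\le B\}.
$$

By Markov's inequality, at least half of these indicators equal one with probability at least $1-2\mathbb P(\bar X_0>B)$. The sum of the $W_t$ differs from the sum of their conditional means by a martingale with variance at most $a_n$.

Hence the right side of (A.6) is positive throughout $\mathcal U$ with probability at least $1-2\mathbb P(\bar X_0>B)-o(1)$. On that event $\hat u_n\notin\mathcal U$. Let $B\to\infty$. ∎

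### Proof of Proposition 1

Take $\varepsilon=s/8$ and put $I(y)=\int_0^yG(x)^2dx$. Condition (2.3) is equivalent to $I(\infty)<\infty$. For $\nu=(p,l)$, write $\xi_\nu=X_{p,-1-l}$.

**Lemma 4.** *Assume COV-2, let $\beta_0$ be regular, and take $V$ small enough. There is a nonincreasing function $H$ such that, for $i\ne k$ and $y,z\ge1$,*

$$
\mathbb P(R_{ik}>y,\ d_{ik}\le z)\le C\{H(y)+z^2y^{-2-s}\}, \tag{A.7}
$$

$$
\mathbb P(R_{ik}>y,\ |D_{ik}|\le z)\le C\{zH(y)/y+z^2y^{-2-s}\}. \tag{A.8}
$$

*Moreover, if $y,N>0$ satisfy $I(xy)\le N\max(1,x^{1-s})$ for all $x>0$, then $\int_0^yH\le CN$.*

*Proof.* It suffices to construct $H$ for one pair. In this proof write $\rho,\tau$ for $\rho_{ik},\tau_{ik}$, and put $\chi=\rho^{2\varepsilon}$. For small $V$, the coefficient $c_\nu(\theta)$ of $\xi_\nu$ in (A.1) satisfies

$$
c\rho^{(1+\varepsilon)l}\le|c_\nu(\theta)|\le C\tau^l,\qquad\theta\in V.
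$$

Indeed, the $\beta_{0,j}$ of modulus $\rho$ in the block are all equal. Near $\theta_0$, their powers have a common sign and dominate the other powers geometrically. This gives the lower bound for large $l$. Regularity and continuity give it for the finitely many remaining lags.

We may assume $y\ge C_0$. If $R_{ik}>y$, then some $\nu$ satisfies $|\xi_\nu|>y\tau^{-l}/C_0$. For this $\nu$ we have $|c_\nu(\theta)\xi_\nu|\ge c_1y\chi^l$ on $V$. Let $C_1$ bound $|b_{ik}|$. The lags with $c_1y\chi^l<2(z+C_1)$ contribute a probability at most

$$
C\sum_l(y\tau^{-l})^{-s}\Big(\frac z{y\chi^l}\Big)^2\le Cz^2y^{-2-s}.
$$

For the other lags, $d_{ik}\le z$ forces $\sum_{\nu'\ne\nu}\tau^{l'}|\xi_{\nu'}|\ge cy\chi^l$. Some $\nu'\ne\nu$ then satisfies $|\xi_{\nu'}|>cy\chi^l\tau^{-l'/2}$. Independence gives (A.7) with

$$
H(y)=\sum_{l,l'\ge0}\chi^{-l}\,G(cy\tau^{-l})\,G(cy\chi^l\tau^{-l'/2})
$$

and $c$ small.

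For (A.8), condition on all covariates except $\xi_\nu$. Since $|b_{ik}|\le C_1$, the inequality $|D_{ik}|\le z$ confines $\xi_\nu$ to an interval of length at most $Cz\rho^{-(1+\varepsilon)l}$. By COV-2, $f_p(x)\le G(x_0/2)/x_0$ for $|x|\ge x_0$. Take $x_0=y\tau^{-l}/C_0$. The conditional probability that $\xi_\nu$ lies in the interval and exceeds $x_0$ in modulus is at most $C(z/y)\chi^{-l}G(cy\tau^{-l})$. This proves (A.8).

Under the last hypothesis, $\int_0^yG(xy')^2dy'=I(xy)/x\le N\max(x^{-1},x^{-s})$. The Cauchy–Schwarz inequality gives

$$
\int_0^yH\le CN\sum_{l,l'}\chi^{-3l/2}\tau^{sl/2}\tau^{sl'/4}.
$$

This series and the earlier series $\sum_l\tau^{sl}\chi^{-2l}$ converge because $s(1-\varepsilon)>6\varepsilon$. ∎

**Sufficiency.** If $I(\infty)<\infty$, Lemma 4 with $N=I(\infty)$ gives $\int_0^\infty H<\infty$. Integrating (A.7) against $e^{-z}dy\,dz$ gives $\mathbb E[R_{ik}e^{-d_{ik}}]<\infty$. Next,

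$$
\mathbb E\frac{R_{ik}^2}{(1+|D_{ik}|)^2}=4\int_1^\infty z^{-3}\int_0^\infty y\,\mathbb P(R_{ik}>y,\ 1+|D_{ik}|\le z)\,dy\,dz .
$$

Use $\mathbb P(R_{ik}>y)\le Cy^{-s}$ for $y\le z$, and (A.8) for $y>z$. The inner integral is at most $C(z+z^{2-s})$, so $\mathbb EQ_0^2<\infty$. Lemma 2 applies.

**Necessity.** Suppose $I(\infty)=\infty$. We choose the sample sizes by the classical device of Pólya peaks. Since $I(x)\le Cx^{1-2s}$, the function $I(x)x^{s-1}$ tends to zero. Maximizing it over half-lines gives a sequence $w\to\infty$ with

$$
I(x)\le I(w)(x/w)^{1-s},\qquad x\ge w. \tag{A.9}
$$

Right derivatives at $w$ give $wG(w)^2\le(1-s)I(w)$. Integration by parts gives $I(w)=wG(w)^2+4\int_0^wxfG$. By the Cauchy–Schwarz inequality, $\int_0^wx^2f^2\ge s^2I(w)/16$.

Put $n=\lceil w^2\rceil$, $A=I(w)^{1/4}$ and $y_n=Aw$. Since $xf_p(x)\le1/2$, there is a fixed $p$ such that, along a further subsequence,

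$$
\int_A^wx^2f_p(x)^2dx\ge cI(w). \tag{A.10}
$$

Let $i<k$ be the endpoints of an edge of the upper concave envelope of the points $(j,S_j(1))$. Its slope $\mu=S_{ik}(1)/(k-i)$ satisfies $0<|\mu|<1$. Take $m=2$, and write $x=X_{p,t-2}$ and $x'=X_{p,t-1}$. Let $\varphi_t=x^2/n$ when

$$
A\le\operatorname{sgn}(\gamma_{0,p})\,x\le w,\qquad |x'+\mu x|\le1,
$$

and all other entries of $X_{t-1},X_{t-2}$ lie in $[-1,1]$. Let $\varphi_t=0$ otherwise. When $|\mu x|\ge1$, COV-2 gives $\mathbb P(|x'+\mu x|\le1\mid x)\ge f_p(\mu x)\ge f_p(x)$. Thus $a_n\ge cI(w)$ by (A.10).

On $E_t$ we have $\lambda_{j,t}=\gamma_{0,p}x\{S_j(1)-\mu j\}+O(1)$. The main term is maximal at both $i$ and $k$, so $\pi_{i,t},\pi_{k,t}\ge c$. Also $R_{ik,t}\le Cw\le y_n$ for large $n$. With $v=\nabla_\theta S_{ik}(1)\neq0$, equation (A.1) gives

$$
\Delta_{ik,t}(u)=n^{-1/2}\{(\gamma_{0,p}+o(1))\,x\,v^\top u+O(1)\}.
$$

Since $|x|\ge A\to\infty$, condition (b) of Lemma 3 holds.

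For (a), the bound $\sqrt{\pi_i\pi_k}\le e^{-|D_{ik}|/2}$ holds for every pair. With (A.8), it gives $T(y)\le C\{H(y)/y+y^{-2-s}\}$ for $y\ge1$. By (A.9), Lemma 4 applies at $y_n$ with $N=AI(w)$, so

$$
y_nH(y_n)\le\int_0^{y_n}H\le CAI(w).
$$

It follows that

$$
nT(y_n)\le CI(w)/A+o(1),\qquad U(y_n)\le\int_0^{y_n}2yT(y)\,dy\le CAI(w).
$$

These are $o(a_n)$ and $o(a_n^2)$ respectively. Lemma 3 gives (D). ∎

### Proof of Proposition 2

If $\mathbb E|X_0|^2<\infty$, then $Q_0\le R_0\in L^2$, and Lemma 2 applies.

Otherwise $I_2(y)=\int_0^y2xG(x)dx$ tends to infinity, while $I_2(y)\le Cy^{2-s}$. As above, choose $w\to\infty$ such that $I_2(x)\le I_2(w)(x/w)^{2-s/2}$ for $x\ge w$. Then $w^2G(w)\le(1-s/4)I_2(w)$. The identity $I_2(w)=w^2G(w)+2\int_0^wx^2f$ gives $\int_0^wx^2f\ge sI_2(w)/8$.

Put $n=\lceil w^2\rceil$, $A=I_2(w)^{1/4}$ and $y_n=Aw$. For a fixed $p$ and along a further subsequence, $\int_A^wx^2f_p\ge cI_2(w)$.

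Since $\beta_0$ is tied, there are $l\ge1$, a sign $\epsilon\in\{-1,1\}$ and two indices $i\neq k$ that both maximize $\epsilon S_\cdot(l)$. Take $m=l+1$ and $x=X_{p,t-1-l}$. Let $\varphi_t=x^2/n$ when $A\le\epsilon\operatorname{sgn}(\gamma_{0,p})x\le w$ and all other entries of $X_{t-1},\ldots,X_{t-m}$ lie in $[-1,1]$. Let $\varphi_t=0$ otherwise. Then $a_n\ge cI_2(w)$.

On $E_t$ we have $\lambda_{j,t}=\gamma_{0,p}xS_j(l)+O(1)$, so $\pi_{i,t},\pi_{k,t}\ge c$. Also $R_{ik,t}\le Cw\le y_n$ for large $n$. The vector $v=\nabla_\theta S_{ik}(l)$ is nonzero and $S_{ik}(l)=0$, so

$$
\Delta_{ik,t}(u)=n^{-1/2}\{\gamma_{0,p}x(v^\top u+o(1))+O(1)\}.
$$

This proves (b). For (a), the choice of $w$ gives

$$
\mathbb E\min(R_0,y_n)^2\le C+C\sum_{l'\ge0}\tau^{2l'}I_2(y_n\tau^{-l'})\le CA^{2-s/2}I_2(w).
$$

Hence $nT(y_n)\le CA^{-s/2}I_2(w)=o(a_n)$ and $U(y_n)\le CA^2I_2(w)=o(a_n^2)$. Lemma 3 gives (D). ∎

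### Proof of Proposition 3

Write $\kappa=\kappa(\beta_0)$.

**Lemma 5.** *Suppose that $\beta_0$ is not tied, $0<q\le r\le2q$, $q>r\kappa/2$ and $\mathbb E|X_0|^q<\infty$. Then $\mathbb EQ_0^r<\infty$ for all small $\varepsilon$.*

*Proof.* Fix $\nu=(p,l)$, and put $Z_\nu=C(1+\sum_{\nu'\ne\nu}\tau^{l'}|\xi_{\nu'}|)\ge1$. This variable is independent of $\xi_\nu$, and $\sup_\nu\mathbb EZ_\nu^{r-q}<\infty$. For large $C$, it bounds $|D_{jj'}-\gamma_{0,p}\xi_\nu S_{jj'}(l)|$ for all $j,j'$.

Suppose $\xi_\nu\ne0$, and let $i$ maximize $\gamma_{0,p}\xi_\nu S_\cdot(l)$. For $k\ne*$ and $k'\in\{*,k\}\setminus\{i\}$,

$$
|\gamma_{0,p}\xi_\nu S_{ik'}(l)|\le\lambda_i-\lambda_{k'}+Z_\nu\le|D_{*k}|+Z_\nu .
$$

Therefore

$$
\frac{|\xi_\nu|}{1+|D_{*k}|}\le\min\Big(|\xi_\nu|,\ \frac{CZ_\nu}{|S_{ik'}(l)|}\Big).
$$

The block of $(*,k)$ is covered by those of $(i,*)$ and $(i,k)$. So $\tau_{*k}\le\tau_{ik'}$ for at least one such $k'$. Using $\min(x,y)^r\le x^qy^{r-q}$ and summing over $\nu$, we obtain

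$$
\mathbb EQ_0^r\le C+C\sum_{l\ge0}\ \sum_{(i,k)\in\mathcal E_l}\tau_{ik}^{rl}\,|S_{ik}(l)|^{q-r}.
$$

On each parity class, the terms are eventually of order $(\rho_{ik}^{(1-\varepsilon)r}\sigma^{q-r})^l$, with $2(1-\log\rho_{ik}/\log\sigma)\le\kappa$. Since $q>r\kappa/2$, the series converges for small $\varepsilon$. ∎

**Part 1.** We may assume $q\le2$. Lemma 5 with $r=2$ gives $\mathbb EQ_0^2<\infty$, and $q\ge1$ gives $\mathbb ER_0<\infty$. Lemma 2 applies.

**Part 2.** Choose a parity class, a sign $\epsilon$ and a pair $(i,k)$ that attain (2.4). For large $l$ in this class, $i$ maximizes $\epsilon S_\cdot(l)$ and $|S_{ik}(l)|\asymp\sigma^l$. With $\rho=\rho_{ik}$, we have $\kappa=2(1-\log\rho/\log\sigma)$, so $\rho>\sigma$. Put

$$
n=\lceil(\rho/\sigma)^{2l}\rceil,\qquad m=l+1,\qquad y_n=n^{3/4},\qquad r_0=2a/\kappa\in(a,2).
$$

Since $G(x)\asymp x^{-a}$, there is $\Lambda>1$ such that $G(x)-G(\Lambda x)\ge cx^{-a}$ for large $x$. Let $\varphi_t$ be the indicator that $x=X_{p,t-1-l}$ satisfies

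$$
\sigma^{-l}\le\epsilon\operatorname{sgn}(\gamma_{0,p})\,x\le\Lambda\sigma^{-l}
$$

and that every other entry $X_{p',t-1-l'}$ with $l'\le l$ has modulus at most $\tau^{-l'}$.

The second requirement has probability bounded below uniformly in $l$. Indeed, it is an intersection of independent events, each of positive probability, whose failure probabilities are summable. For a fixed $p$ and along a subsequence, we therefore have

$$
a_n\ge cn\sigma^{al}/m=n^{1-r_0/2+o(1)}.
$$

On $E_t$, the entries other than $x$ contribute $O(1)$ to (A.1) and to its derivatives. Also $xS_{ik}(l)=O(1)$, so $\pi_{i,t},\pi_{k,t}\ge c$. For small $\varepsilon$ and large $n$, we have $R_{ik,t}\le C(\tau_{ik}/\sigma)^l\le y_n$.

For $j$ in the block of $(i,k)$, let the $\beta_j$-coordinate of $v$ be the limit of $(\beta_{0,j}/\rho)^{l-1}$ along the parity class. Set all other coordinates to zero. Then $v\ne0$. Since $l/\sqrt n\to0$,

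$$
\Delta_{ik,t}(u)=\pm\gamma_{0,p}\,x\,l\rho^{l-1}n^{-1/2}\{v^\top u+o(1)\}+O(n^{-1/2}).
$$

As $|x|\rho^l\ge c\sqrt n$, condition (b) of Lemma 3 holds.

For (a), choose $r\in(a,r_0)$ so close to $r_0$ that

$$
\tfrac34r>\tfrac12r_0\qquad\text{and}\qquad\tfrac34(2-r)<2-r_0 .
$$

Then choose $q\in(r\kappa/2,a)$. Because $\kappa\ge1$, we have $q\le r\le2q$, and Lemma 5 gives $\mathbb EQ_0^r<\infty$ for small $\varepsilon$.

For every pair $(j,j')$, we have $R_{jj'}\le\max(R_{*j},R_{*j'})$ and $\pi_j\le e^{-|D_{*j}|}$. Hence $\sqrt{\pi_j\pi_{j'}}R_{jj'}^r\le CQ_0^r$. It follows that

$$
nT(y_n)\le Cn^{1-3r/4}=o(a_n),\qquad U(y_n)\le Cn^{3(2-r)/4}=o(a_n^2).
$$

Lemma 3 gives (D). ∎
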